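\documentclass[12pt]{article}
\usepackage[a4paper, total={6.8in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\RKW}{R_{\mathrm{KW}}}
\newcommand{\EKW}{E_{\mathrm{KW}}}
\newcommand{\tP}{\tilde{P}}

\begin{document}

\title{Distributed Hypothesis Testing at the Chernoff-Stein Exponent Is Equivalent to Mismatched Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender observes $X^n$ and sends a rate-limited message to a receiver, who observes $Y^n$ and must decide whether the pairs $(X_i,Y_i)$ are drawn from $P$ or from $Q$. The critical rate is the smallest rate at which the centralized exponent $D(P\|Q)$ can be attained. For every nondegenerate pair $(P,Q)$ we prove that it equals $H(X)-C$, where $C$ is the capacity, at input composition $P_X$, of the channel $P_{Y|X}$ under likelihood decoding with the mismatched metric $Q$. Every such capacity arises in this way, so the two problems are equivalent. This yields a single-letter criterion for whether any compression is possible, as well as new exact critical rates. We also show that, at any rate, random binning can be improved upon unless an associated Markov chain is reversible. If $X$ takes at least three values, then, for every positive $P$ and almost every $Q$ with the same marginals, random binning misses the critical rate whenever that rate is below $H(X)$.
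\end{abstract}

\section{Introduction}

Let the pairs $(X_i,Y_i)$, $i=1,\ldots,n$, be independent and identically distributed (IID) according to a probability mass function (PMF) $P$ under hypothesis $\mH_0$, and according to $Q$ under $\mH_1$. By the Chernoff-Stein lemma \cite{CK}, an observer of both sequences whose error probability under $\mH_0$ must vanish can attain the error exponent $D(P\|Q)$ under $\mH_1$, and no more. In \emph{distributed hypothesis testing} \cite{AC,Han}, the decision is made from $Y^n$ and a rate-$R$ description of $X^n$. Watanabe \cite{Watanabe} called the smallest rate at which the exponent is still $D(P\|Q)$ the \emph{critical rate}. It is the limit of lossless compression for the purpose of testing.

The standard scheme quantizes $X^n$ and bins the result at random \cite{SHA}. Kochman and Wang \cite{KW} improved its decision rule. Wang \cite{Wang} then viewed the true codeword as an outlier among the other members of its bin, found the optimal exponent for testing such an outlier, and argued from it that the rule of \cite{KW} is optimal for random bins. What remains is the choice of the bins. Watanabe \cite{Watanabe} gave a product source whose two components are better binned separately. He noted that structured ensembles also help in \emph{mismatched decoding} \cite{Lapidoth,SSMG}, where a channel code is decoded with a prescribed metric, and he suggested looking for a mathematical connection between the two problems.

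Our main result, Theorem~\ref{thm:main}, is that the connection is an identity. The rate that can be saved without loss of exponent is the capacity of the channel of $\mH_0$ for a decoder that believes $\mH_1$. The converse holds for all senders and all decision rules: although the receiver is only asked for one bit, every sender that preserves the exponent has, inside one of its bins, a good code for the mismatched decoder. The reduction also works in the other direction (Corollary~\ref{cor:reverse}).

The identity shows exactly when compression is possible, and it determines the critical rate in some new cases. It also identifies the critical rate of \cite{KW} with a single-letter random-coding rate. We improve on random binning at every rate at which a certain reversibility condition fails (Theorem~\ref{thm:allrates}). For $|\set{X}|\ge3$, random binning then turns out to attain the critical rate almost only when no compression is possible at all (Theorem~\ref{thm:generic}).

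We build on several earlier ideas. Weinberger and Kochman \cite{WK} reduced distributed testing to the design of codes for telling two channels apart; those codes need not be decodable. Like their reduction, and like the duality between mismatched source and channel coding in \cite{CHJ}, our direct part turns one code into a system of bins; we use the covering argument of \cite{Ahlswede}. Our converse uses the coordinatewise coupling with which Wu and Watanabe \cite[Theorem~5]{WW} prove a general single-letter upper bound, a bound they attribute to concurrent work. That bound equals $D(P\|Q)$ for all $R\ge H(X|Y)$, so it says nothing in the range where the critical rate lies. The mismatched likelihood decoder was analyzed in \cite{SMG}, and Molina and Guill\'en i F\`abregas \cite{MG} gave a multi-letter formula for its capacity.

Section~\ref{sec:result} states the results, and Section~\ref{sec:codes} collects what we need about codes. The two halves of Theorem~\ref{thm:main} are proven in Sections~\ref{sec:direct} and~\ref{sec:converse}, and its corollaries in Section~\ref{sec:cor}. Section~\ref{sec:binning} treats random binning, and Section~\ref{sec:final} lists what is left open.

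\section{Setup and Results}\label{sec:result}

Let $P$ and $Q$ be PMFs on $\set{X}\times\set{Y}$, where both alphabets are finite and have at least two elements. We assume that $P\ll Q$ and that $P_X$ is positive, and we write
\begin{equation}
W\triangleq P_{Y|X},\qquad V\triangleq Q_{Y|X},\qquad \theta\triangleq D(P\|Q).
\end{equation}
Logarithms have base $2$, and $h$ is the binary entropy function. Expectations and information quantities without a subscript are computed under $\mH_0$. A function on $\set{X}\times\set{Y}$, such as $Q$, is extended to sequences by multiplication and to sets of sequences by summation; thus $Q(\set{B},y^n)=\sum_{x^n\in\set{B}}\prod_i Q(x_i,y_i)$.

The sender maps $X^n$ to a message $M\in\set{M}_n$. The \emph{bin} $\set{B}_m$ is the set of sequences mapped to $m$. The receiver decides from $(M,Y^n)$, with error probabilities $\alpha_n$ under $\mH_0$ and $\beta_n$ under $\mH_1$. Let $E(R)$ be the supremum of $\liminf -\frac1n\log\beta_n$ over all sequences of schemes with $\alpha_n\to0$ and $\limsup\frac1n\log|\set{M}_n|\le R$. The critical rate is
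\begin{equation}
\Rcr\triangleq\inf\{R\ge 0\colon E(R)=\theta\}.
\end{equation}

\begin{definition}
A \emph{common output} of two symbols $x\ne x'$ is a $y$ with $P(x,y)P(x',y)>0$. The symbols are \emph{confusable} if they have one. Let $\Lambda\triangleq\log(P/Q)$. The pair $(P,Q)$ is \emph{nondegenerate} if, for all confusable $x,x'$, the difference $\Lambda(x,y)-\Lambda(x',y)$ is not constant over their common outputs.
\end{definition}

For positive $P$ this is the condition of \cite[Proposition~2]{Watanabe}, and it holds for almost every $Q$.

We now turn to channel coding. A \emph{metric} for $W$ is a function $q\ge0$ on $\set{X}\times\set{Y}$ that is positive wherever $W$ is. A \emph{code} is a nonempty set $\set{C}\subseteq\set{X}^n$ of sequences of one type. Given $y^n$, the \emph{likelihood decoder} outputs $x^n\in\set{C}$ with probability
\begin{equation}\label{eq:decoder}
\frac{q(x^n,y^n)}{q(\set{C},y^n)}.
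\end{equation}

\begin{definition}\label{def:C}
A rate $r$ is \emph{achievable} if, for every $\epsilon>0$, there is a code of some length $n$ that has at least $2^{nr}$ codewords, type $\tau$ with $\|\tau-P_X\|_1\le\epsilon$, and average error probability at most $\epsilon$ over $W$ under \eqref{eq:decoder}. The \emph{mismatch capacity} $C(P_X,W,q)$ is the supremum of the achievable rates.
\end{definition}

The metrics $q(x,y)$ and $a(x)b(y)q(x,y)$, with $a,b>0$, define the same decoder on every code. We call them \emph{equivalent}.

\begin{theorem}\label{thm:main}
If $(P,Q)$ is nondegenerate, then
\begin{equation}\label{eq:main}
\Rcr=H(X)-C(P_X,P_{Y|X},Q).
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{sec:direct} for ``$\le$'' and Section~\ref{sec:converse} for ``$\ge$.''
\end{proof}

\begin{remark}
The direct part needs no nondegeneracy, and it gives more than the exponent. At any rate above the right-hand side of \eqref{eq:main}, every sequence of centralized tests with error probabilities $(\alpha_n,\beta_n)$ is matched by distributed tests with error probabilities at most $(\alpha_n+o(1),2\beta_n)$. The converse does need some condition: if $Q=P$, then $\Rcr=0$, while the right-hand side is at least $H(X|Y)$.
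\end{remark}

\begin{corollary}\label{cor:reverse}
For every channel $W$, metric $q$, and positive $P_X$, there is an explicit nondegenerate pair on $\set{X}\times(\set{Y}\times\{0,1\})$ whose critical rate is $H(P_X)-C(P_X,W,q)$.
\end{corollary}

\begin{corollary}\label{cor:exact}
Let $(P,Q)$ be nondegenerate.
\begin{enumerate}
\item[(a)] Define $d(x,x')\triangleq\sum_y W(y|x)\log\frac{Q(x,y)}{Q(x',y)}\in(-\infty,\infty]$. Then $\Rcr<H(X)$ if, and only if, $d(x,x')+d(x',x)>0$ for some $x,x'$.
\item[(b)] Let $Z$ be the output of a channel with input $Y$, and suppose $Q(x,y)=\sum_zP_{XZ}(x,z)P_{Y|Z}(y|z)$. Then $\Rcr=H(X|Y)+D(P\|Q)$.
\item[(c)] Let $\set{X}=\set{Y}$ be the vertex set of a vertex-transitive graph with Shannon capacity $\Theta$. Let $P$ be uniform on the pairs with $x=y$, and $Q$ uniform on the pairs that are equal or adjacent. Then $\Rcr=\log(|\set{X}|/\Theta)$.
\end{enumerate}
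\end{corollary}

The criterion in (a) corresponds to the condition for positive mismatch capacity in \cite{CN,MG}. Part (b) covers all mixtures of $P$ and $P_XP_Y$; when $Z$ is a function of $Y$, it is the setting of \cite{RW}. In (c), nondegeneracy is automatic. For the pentagon, Lov\'asz's theorem \cite{Lovasz} gives $\Rcr=\frac12\log5$.

\paragraph{Random binning.} For the rest of this section, let $P$ and $Q$ be positive and have the same marginals. Given a test channel $P_{U|X}$ with finite output alphabet and positive $P_U$, set $P_{UXY}=P_{U|X}P$ and $Q_{UXY}=P_{U|X}Q$. For $0<r<I(U;Y)$, define
\begin{align}
\theta_1(U)&\triangleq\min\bigl\{D(\tP\|Q_{UXY})\colon \tP_{UX}=P_{UX},\ \tP_{UY}=P_{UY}\bigr\},\\
\varphi(U,r)&\triangleq\min\bigl\{D(\tP\|Q_{UXY})\colon \tP_{UX}=P_{UX},\ \tP_Y=P_Y,\ I_{\tP}(U;Y)\le r\bigr\},\label{eq:phi}\\
\theta_2(U,r)&\triangleq I(U;Y)-r+\varphi(U,r).
\end{align}
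Here $\theta_1$ and $\theta_2$ are the counterparts of the two outlier exponents of \cite{Wang}. Han \cite{Han} attains $\theta_1(U)$ at rates $R\ge I(U;X)$. With random bins of size $2^{nr}$, Kochman and Wang \cite{KW} attain $\min\{\theta_1(U),\theta_2(U,r)\}$ at rate $R=I(U;X)-r$. Let $\EKW(R)$ be the supremum of both exponents over all test channels, and let $\RKW\triangleq\inf\{R\colon\EKW(R)=\theta\}$.

\begin{definition}
Two positive PMFs $P_{UY}$ and $P^*_{UY}$ with the same marginals form a \emph{reversible} pair if the matrix
\begin{equation}\label{eq:A}
A(u,u')\triangleq\sum_y\frac{P_{UY}(u,y)\,P^*_{UY}(u',y)}{P_Y(y)}
\end{equation}
is symmetric, that is, if the chain that applies $P_{Y|U}$ and then $P^*_{U|Y}$ is reversible.
\end{definition}

\begin{theorem}\label{thm:allrates}
Let $0<r<I(U;Y)$, and let $P^*$ be the minimizer in \eqref{eq:phi}. Unless $(P_{UY},P^*_{UY})$ is reversible, $E(R)\ge\min\{\theta_1(U),\theta_2(U,r)\}$ for some $R<I(U;X)-r$.
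\end{theorem}

\begin{theorem}\label{thm:generic}
Let $|\set{X}|\ge3$, and fix a positive $P$. For Lebesgue-almost every $Q$ with the marginals of $P$, either $\Rcr=H(X)$ or $\Rcr<\RKW$.
\end{theorem}

Both are proven in Section~\ref{sec:binning}. Corollary~\ref{cor:exact}(a) tells which case of Theorem~\ref{thm:generic} occurs. In the second case, $\EKW(R)<E(R)$ for all $R\in(\Rcr,\RKW)$.

\begin{example}
In \cite[Example~2]{KW}, $X$ is uniform on $\{0,1,2\}$, $Y$ is binary, $W(1|\cdot)=(0.5,0.1,0.9)$, and $V(1|\cdot)=(0.1,0.5,0.9)$. There $\RKW\approx1.51$, against $H(X)\approx1.58$. The metric $Q$ is equivalent to one whose rows for $x=1,2$ are $(3,1)$ and $(1,3)$. Proposition~\ref{prop:codes} below, with $k=s=1$ and $T=\mathbf{1}\{X=0\}$, gives $C\ge\frac23(0.9\log\frac32-0.1)$. Hence $\Rcr<1.31$.
\end{example}

\section{Codes for the Likelihood Decoder}\label{sec:codes}

Call a pair $(T,X^k)$ of finitely-valued random variables \emph{admissible} if the laws of $X_1,\ldots,X_k$ average to $P_X$. Let $Y^k$ be the output of the memoryless channel $W$ on input $X^k$. For $s\in(0,1]$, define
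\begin{equation}
G_s(T,X^k)\triangleq\E\left[\log\frac{q(X^k,Y^k)^s}{\sum_{x^k}P_{X^k|T}(x^k|T)\,q(x^k,Y^k)^s}\right].\label{eq:G}
\end{equation}
The following is a fixed-composition version of the formula in \cite{MG}. We prove it in the form that we need.

\begin{proposition}\label{prop:codes}
With suprema over all $k$ and all admissible pairs,
\begin{equation}
C(P_X,W,q)=\sup\frac1kG_1(T,X^k)=\sup_{s\in(0,1]}\sup\frac1kG_s(T,X^k).
\end{equation}
Moreover, for every $r<C(P_X,W,q)$ and all large $n$, there are codes $\set{C}_n\subseteq\set{X}^n$ with $|\set{C}_n|\ge2^{nr}$ whose types tend to $P_X$ and whose maximal error probabilities tend to zero.
\end{proposition}

\begin{proof}
We first construct such codes for every $r<G_s/k$. One codeword suffices if $r\le0$, so let $0<r<r'<G_s/k$. Take $n=kL$; other lengths are handled by appending fixed symbols. Draw $T^L$ IID, and then draw $N=\lceil2^{nr'}\rceil$ codewords $X^n(j)$ independently, block by block, from $P_{X^k|T}$. With $Y^n$ the channel output for codeword $j$, let
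\begin{equation}
\sigma_j\triangleq\sum_{j'\ne j}\left(\frac{q(X^n(j'),Y^n)}{q(X^n(j),Y^n)}\right)^s.
\end{equation}
Given $(T^L,X^n(j),Y^n)$, the mean of $\sigma_j$ is $(N-1)2^{-\Sigma}$, where $\Sigma$ is a sum of $L$ IID terms of mean $G_s$. The law of large numbers gives $\E[\min\{1,\sigma_j\}]\to0$. It also shows that the type of $X^n(j)$ tends to $P_X$ in probability.

Hence there are $\epsilon_n\to0$ and a realization of the codebook in which at least half of the codewords have $\E[\min\{1,\sigma_j\}]\le\epsilon_n$ and type within $\epsilon_n$ of $P_X$. These codewords are distinct, because a repeated codeword has $\sigma_j\ge1$. Keep those of the most frequent type; for large $n$, at least $2^{nr}$ remain. Since $t\le t^s$ on $[0,1]$, the decoder errs on codeword $j$ with probability at most $\min\{1,\sigma_j\}$, given $Y^n$. This completes the construction.

It remains to show that $\sup G_1/k\ge r$ for every achievable $r$. Take a code $\set{C}$ as in Definition~\ref{def:C}, of length $k$ and type $\tau$. Let $X^k$ be uniform on it, and let $\xi\triangleq q(X^k,Y^k)/q(\set{C},Y^k)$. Then $\E[1-\xi]\le\epsilon$ and $\xi\ge2^{-kB}$, where $B\triangleq\log(|\set{X}|q_{\max}/q_{\min})\ge1$ and $q_{\min}$ is the least positive value of $q$. By convexity, $-\log\xi\le2kB(1-\xi)$. So, with $T$ constant, the expression \eqref{eq:G} for $s=1$ equals
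\begin{equation}
\log|\set{C}|+\E[\log\xi]\ge k(r-2B\epsilon).
\end{equation}
To obtain an admissible pair, write $P_X=(1-\lambda)\tau+\lambda\tau'$, where $\lambda=\epsilon/\min_xP_X(x)$ and $\tau'$ is a PMF. With probability $1-\lambda$ use the code. Otherwise let $X^k$ repeat one symbol drawn from $\tau'$. Let $T$ reveal which case occurs and, in the second case, the symbol. The second case contributes zero, so $G_1/k\ge(1-\lambda)(r-2B\epsilon)$. Now let $\epsilon\downarrow0$.
\end{proof}

\section{Proof of Direct Part}\label{sec:direct}

Fix $r<C(P_X,W,Q)$ and $\delta\in(0,1)$. Let $n'=\lfloor(1-\delta)n\rfloor$, and let $\set{C}$ be the length-$n'$ code of Proposition~\ref{prop:codes}. Denote its type by $\tau$, its type class by $\set{T}$, and its maximal error probability by $\epsilon_n$.

\paragraph{Sender.} A uniformly random permutation of the coordinates maps $\set{C}$ to a set that contains a given element of $\set{T}$ with probability $|\set{C}|/|\set{T}|$. By the union bound, $\set{T}$ is therefore covered by permuted copies $\set{C}^{(1)},\ldots,\set{C}^{(N)}$ of $\set{C}$, where $N\le 1+(|\set{T}|/|\set{C}|)\ln|\set{T}|$. Each copy has maximal error probability $\epsilon_n$.

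If some symbol $x$ occurs fewer than $n'\tau(x)$ times in $x^n$, the sender tells the receiver to declare $\mH_1$. Otherwise, let $\set{I}$ consist of the positions of the first $n'\tau(x)$ occurrences of each $x$, so that $x_{\set{I}}\in\set{T}$. The message consists of $\set{I}$, the symbols outside $\set{I}$, and the least $j$ with $x_{\set{I}}\in\set{C}^{(j)}$. Its rate is at most
\begin{equation}\label{eq:rate}
H(X)-r+h(\delta)+\delta\log|\set{X}|+o(1).
\end{equation}

\paragraph{Decision rule.} Let $\set{D}_n\subseteq\set{X}^n\times\set{Y}^n$ be the region in which some centralized test declares $\mH_0$. The receiver declares $\mH_0$ if, and only if, some $\hat{x}^n\in\set{B}_m$ satisfies
\begin{equation}\label{eq:rule}
(\hat{x}^n,y^n)\in\set{D}_n\qquad\text{and}\qquad Q(\set{B}_m,y^n)\le2\,Q(\hat{x}^n,y^n).
\end{equation}

\paragraph{Error under $\mH_0$.} The sender gives up with vanishing probability, because $\tau\to P_X$ and $\delta>0$. Otherwise, all members of the bin agree outside $\set{I}$, and their restrictions to $\set{I}$ lie in $\set{C}^{(j)}$. Thus
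\begin{equation}
\frac{Q(X^n,Y^n)}{Q(\set{B}_M,Y^n)}\ge\frac{Q(X_{\set{I}},Y_{\set{I}})}{Q(\set{C}^{(j)},Y_{\set{I}})}.
\end{equation}
The right-hand side is at most $1$ and, given $X^n$, has mean at least $1-\epsilon_n$. It is therefore below $1/2$ with probability at most $2\epsilon_n$. Trying $\hat{x}^n=X^n$ in \eqref{eq:rule} gives $\alpha_n\le P^{\times n}(\set{D}_n^{\mathrm c})+o(1)$.

\paragraph{Error under $\mH_1$.} For each $(m,y^n)$ that leads to $\mH_0$, fix one $\hat{x}^n$ satisfying \eqref{eq:rule}. The bins are disjoint, so the pairs $(\hat{x}^n,y^n)$ are distinct elements of $\set{D}_n$. Summing over these $(m,y^n)$,
\begin{equation}
\beta_n=\sum Q(\set{B}_m,y^n)\le2\sum Q(\hat{x}^n,y^n)\le2\,Q^{\times n}(\set{D}_n).
\end{equation}

Choosing $\set{D}_n$ by the Chernoff-Stein lemma gives the exponent $\theta$. Letting $\delta\downarrow0$ and $r\uparrow C(P_X,W,Q)$ in \eqref{eq:rate} proves the direct part.

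\section{Proof of Converse Part}\label{sec:converse}

We first show that a message that preserves the exponent nearly determines $X^n$, given $Y^n$. We then show that the mismatched decoder can recover $X^n$, and we extract a code.

For a PMF $\pi$ on $\set{X}$, let $\rho(\pi)$ be the maximum of $\min\{\pi(x),\pi(x')\}$ over confusable pairs, or zero if there are none.

\begin{lemma}\label{lem:perturb}
If $(P,Q)$ is nondegenerate, then there is a $c>0$ with the following property. For every $\pi$, some channel $K_\pi$ has the same output PMF as $W$ on input $\pi$ and satisfies
\begin{equation}
D(K_\pi\|V|\pi)\le D(W\|V|\pi)-c\,\rho(\pi).
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=\rho(\pi)$. If $\rho=0$, take $K_\pi=W$. Otherwise let $x,x'$ attain $\rho$. They have common outputs $y,y'$ with
\begin{equation}
\Lambda(x,y)+\Lambda(x',y')-\Lambda(x,y')-\Lambda(x',y)\ge\kappa,
\end{equation}
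where $\kappa>0$ depends only on $(P,Q)$. Let $w$ be the least positive entry of $W$, and let $0<t\le w$. In the joint PMF $\pi\times W$, each of these four cells has mass at least $\rho w$. Subtract $t\rho$ from $(x,y)$ and $(x',y')$, and add $t\rho$ to $(x,y')$ and $(x',y)$. Both marginals are unchanged; call the result $\pi\times K_\pi$.

The function $\log(W/V)$ differs from $\Lambda$ by a function of $x$. Bounding relative entropy by the $\chi^2$-divergence, we obtain
\begin{align}
D(K_\pi\|V|\pi)&=D(K_\pi\|W|\pi)+\E_{\pi\times K_\pi}\left[\log\frac WV\right]\\
&\le\frac{4t^2\rho\log e}{w}+D(W\|V|\pi)-t\rho\kappa.
\end{align}
A small enough $t$, chosen independently of $\pi$, proves the claim.
\end{proof}

\begin{proposition}\label{prop:decode}
If $(P,Q)$ is nondegenerate, then there is a function $\zeta$, with $\zeta(\eta)\to0$ as $\eta\downarrow0$, such that for every $n$ and every function $M$ of $X^n$,
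\begin{equation}\label{eq:nearly}
D(P_{MY^n}\|Q_{MY^n})\ge n(\theta-\eta)
\end{equation}
implies $H(X^n|M,Y^n)\le n\zeta(\eta)$.
\end{proposition}

\begin{proof}
Let $S_i\triangleq(M,Y^{i-1},X_{i+1}^n)$, and let $\pi_i$ be the conditional PMF of $X_i$ given $S_i$ under $\mH_0$. As in \cite{WW}, we construct a new law $\tP$ one coordinate at a time. Draw $X^n$ IID $\sim P_X$ and compute $M$. Then, for $i=1,\ldots,n$, draw $Y_i$ from $K_{\pi_i}(\cdot|X_i)$.

We claim that $(M,Y^i,X_{i+1}^n)$ has the same law under $\tP$ as under $\mH_0$. This is clear for $i=0$. If it holds for $i-1$, then $(S_i,X_i)$ has the same law under both. Given $S_i$, the variable $X_i$ then has PMF $\pi_i$, on which $K_{\pi_i}$ and $W$ have the same output. So $(S_i,Y_i)$ has the same law under both, which is the claim for $i$.

In particular $\tP_{MY^n}=P_{MY^n}$. By data processing, the chain rule, Lemma~\ref{lem:perturb}, and $\E[\pi_i]=P_X$,
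\begin{align}
D(P_{MY^n}\|Q_{MY^n})&\le D(\tP_{X^nY^n}\|Q^{\times n})\\
&=nD(P_X\|Q_X)+\sum_{i=1}^n\E\bigl[D(K_{\pi_i}\|V|\pi_i)\bigr]\\
&\le n\theta-c\sum_{i=1}^n\E[\rho(\pi_i)].
\end{align}
Thus \eqref{eq:nearly} gives $\frac1n\sum_i\E[\rho(\pi_i)]\le\eta/c$.

Now guess $X_i$ from $(S_i,Y_i)$ as a symbol that maximizes $\pi_i(x)$ subject to $W(Y_i|x)>0$. A wrong guess is confusable with $X_i$ and has at least its $\pi_i$-mass, so then $\pi_i(X_i)\le\rho(\pi_i)$. The guess is therefore wrong with probability at most $|\set{X}|\,\E[\rho(\pi_i)]$. Let $p\le|\set{X}|\eta/c$ be the average of these error probabilities. By Fano's inequality and concavity,
\begin{equation}
H(X^n|M,Y^n)\le\sum_{i=1}^nH(X_i|S_i,Y_i)\le n\bigl(h(p)+p\log|\set{X}|\bigr),
\end{equation}
which proves the proposition.
\end{proof}

Suppose now that $E(R)=\theta$. Fix $\delta,\epsilon>0$, and choose $\eta\in(0,\delta)$ with $(\eta+\zeta(\eta))/\delta\le\epsilon/4$. Every scheme satisfies
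\begin{equation}
D(P_{MY^n}\|Q_{MY^n})\ge(1-\alpha_n)\log\frac1{\beta_n}-1,
\end{equation}
and appending the type of $X^n$ to $M$ does not decrease the left-hand side. So, for all large $n$, there is a sender that satisfies \eqref{eq:nearly} and has at most $2^{n(R+\eta)}$ bins, each within one type class.

Let $\xi\triangleq Q(X^n,Y^n)/Q(\set{B}_M,Y^n)$, which is the posterior probability of the true sequence as computed under $\mH_1$. The chain rule gives the identity
\begin{equation}
\E[-\log\xi]=\bigl(n\theta-D(P_{MY^n}\|Q_{MY^n})\bigr)+H(X^n|M,Y^n).
\end{equation}
By Proposition~\ref{prop:decode}, this is at most $n(\eta+\zeta(\eta))$. Markov's inequality then yields
\begin{equation}\label{eq:markov}
\Pr\bigl[\xi<2^{-n\delta}\bigm|\mH_0\bigr]\le\epsilon/4.
\end{equation}

Split the bins into \emph{cells} by giving each sequence an independent uniform label out of $\lceil2^{2n\delta}\rceil$. Apply the likelihood decoder with metric $Q$ to the cell containing $X^n$. Given $(X^n,Y^n)$, its error probability is at most the sum of $Q(x^n,Y^n)/Q(X^n,Y^n)$ over the other members $x^n$ of the cell. Averaged over the labels, this sum is at most $2^{-2n\delta}/\xi$. By \eqref{eq:markov}, for large $n$ some labeling has overall error probability at most $\epsilon/4+2^{-n\delta}\le\epsilon/2$ under $\mH_0$. Fix this labeling.

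Call a cell \emph{typical} if its type is within $\epsilon$ of $P_X$ and each of its members has probability at most $2^{-n(H(X)-\delta)}$. The total probability of the typical cells tends to one. Those with fewer than $2^{n(H(X)-R-4\delta)}$ members have total probability at most
\begin{equation}
2^{n(R+\eta+2\delta)+1}\cdot2^{n(H(X)-R-4\delta)}\cdot2^{-n(H(X)-\delta)}=2^{1-n(\delta-\eta)}.
\end{equation}
For large $n$, the remaining typical cells thus have total probability at least $1/2$, and one of them has conditional error probability at most $\epsilon$. Given that $X^n$ lies in this cell, it is uniform on it. The cell is therefore a code as in Definition~\ref{def:C}.

Since $\epsilon$ was arbitrary, the rate $H(X)-R-4\delta$ is achievable. Letting $\delta\downarrow0$ gives $R\ge H(X)-C(P_X,W,Q)$, and Theorem~\ref{thm:main} is proven.

\section{Proofs of the Corollaries}\label{sec:cor}

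\begin{proof}[Proof of Corollary~\ref{cor:reverse}]
Choose distinct numbers $\lambda_x\in(0,1)$, and let
\begin{equation}
P(x,(y,b))=P_X(x)W(y|x)\lambda_x^b(1-\lambda_x)^{1-b},\qquad Q(x,(y,b))\propto q(x,y).
\end{equation}
Common outputs come in pairs $(y,0),(y,1)$. On such a pair, $\Lambda(x,\cdot)-\Lambda(x',\cdot)$ takes two different values because $\lambda_x\ne\lambda_{x'}$. So $(P,Q)$ is nondegenerate. The decoder ignores $b$, so the capacity in \eqref{eq:main} is $C(P_X,W,q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
In each case we study $C=C(P_X,W,Q)$ through Proposition~\ref{prop:codes}.

(a) Suppose that $d(x,x')+d(x',x)\le0$ for all $x,x'$. Let $\tilde{X}^k$ be a copy of $X^k$ that is independent of $(X^k,Y^k)$ given $T$. Jensen's inequality gives $G_1\le\sum_i\E[d(X_i,\tilde{X}_i)]$. This is at most zero because $(X_i,\tilde{X}_i)$ is exchangeable, so $C=0$.

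Suppose instead that $d(x,x')+d(x',x)>0$. Take $k=1$. With a small probability $\lambda>0$, let $T$ take a special value, given which $X$ is uniform on $\{x,x'\}$; otherwise let $T=X$. If $d(x,x')$ and $d(x',x)$ are finite, then $G_s=\frac{\lambda s}{4}(d(x,x')+d(x',x))+O(s^2)$. If not, $G_s$ has a positive limit as $s\downarrow0$. Either way $C>0$.

(b) Here $Q_Y=P_Y$, and we discard outputs of probability zero. We use the equivalent metric
\begin{equation}
q(x,y)=\frac{Q(x,y)}{P_X(x)P_Y(y)}=\sum_zP_{Z|Y}(z|y)\frac{P_{Z|X}(z|x)}{P_Z(z)}.
\end{equation}
For an admissible pair, generate $Z^k$ from $Y^k$. The denominator in \eqref{eq:G}, for $s=1$, is the conditional mean of $P_{Z^k|T}(Z^k|T)/P_Z^{\times k}(Z^k)$ given $(T,Y^k)$. By Jensen's inequality, its expected logarithm is at least $D(P_{Z^k|T}\|P_Z^{\times k}|P_T)\ge0$. Hence $G_1/k\le\E[\log q(X,Y)]=I(X;Y)-\theta$. Equality holds for $k=1$ and constant $T$, so $C=I(X;Y)-\theta$.

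(c) Let $\set{J}$ be an independent set in the $k$th strong power of the graph. Let $T$ be a uniformly random automorphism, and let $X^k$ be uniform on the coordinatewise image of $\set{J}$ under $T$. This pair is admissible and has $G_1=\log|\set{J}|$, so $C\ge\log\Theta$. Conversely, a codeword that is adjacent to another codeword is decoded wrongly with probability at least $1/2$. A code $\set{C}$ with average error probability at most $\epsilon$ thus contains an independent set of size at least $(1-2\epsilon)|\set{C}|$, so $C\le\log\Theta$.
\end{proof}

\section{Suboptimality of Random Binning}\label{sec:binning}

Throughout this section, $P$ and $Q$ are positive and have the same marginals. The gain over random binning comes from sending, without binning, one weakly informative bit about each block of $k$ symbols.

\begin{lemma}\label{lem:T}
Suppose that $(P_{UY},P^*_{UY})$ is not reversible. Then there are a $k$ and channels $P_{T|U^k}$, with $T$ binary and $I(T;U^k)$ arbitrarily small, for which
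\begin{equation}\label{eq:gamma}
\gamma\triangleq D(P_{TY^k}\|P^*_{TY^k})-I(T;Y^k)=-\E\left[\log\frac{P^*_{Y^k|T}(Y^k|T)}{P_Y^{\times k}(Y^k)}\right]
\end{equation}
is positive and arbitrarily small. Here $P_{TY^k}$ and $P^*_{TY^k}$ are obtained by applying $P_{T|U^k}$ to $k$ IID pairs from $P_{UY}$ and from $P^*_{UY}$, respectively.
\end{lemma}

\begin{proof}
Regard \eqref{eq:A} as a bilinear form, $A(f,g)=\sum f(u)A(u,u')g(u')$. Both marginals of $A$ are $P_U$, so $A(f,g)-A(g,f)$ is unchanged when constants are added to $f$ and $g$. Hence $A(f,g)\ne A(g,f)$ for some real $f,g$ of mean zero. With $\chi=f+\mathrm{i}g$, the number $z=A(\bar\chi,\chi)$ is not real, so $\operatorname{Re}z^k<0$ for some $k$. Write $\chi^{\otimes k}=F_1+\mathrm{i}F_2$ with $F_1,F_2$ real. Then
\begin{equation}
A^{\otimes k}(F_1,F_1)+A^{\otimes k}(F_2,F_2)=\operatorname{Re}z^k<0.
\end{equation}
So some real function $F$ of $U^k$ has mean zero and $A^{\otimes k}(F,F)<0$.

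Let $P_{T|U^k}(\pm1|u^k)=(1\pm\epsilon F(u^k))/2$. Let $a(y^k)$ and $b(y^k)$ be the conditional means of $F$ given $y^k$ under $P$ and $P^*$, so that $\E[ab]=A^{\otimes k}(F,F)$. Given $T=\pm1$, the two laws of $Y^k$ have densities $1\pm\epsilon a$ and $1\pm\epsilon b$ with respect to $P_Y^{\times k}$. Expanding the logarithm in \eqref{eq:gamma},
\begin{equation}
\gamma=\epsilon^2\left(\tfrac12\E[b^2]-\E[ab]\right)\log e+O(\epsilon^4).
\end{equation}
This is positive for small $\epsilon>0$, and both $\gamma$ and $I(T;U^k)$ tend to zero with $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:allrates}}

Write $\varphi=\varphi(U,r)$. The program \eqref{eq:phi} is convex with a strictly convex objective, and $P_{UX}P_Y$ satisfies its inequality constraint strictly. So there is a $\lambda\ge0$ such that $P^*$ minimizes $D(\tP\|Q_{UXY})+\lambda D(\tP_{UY}\|P_UP_Y)$ subject only to the marginal constraints, with minimum $\varphi+\lambda r$. Since $t\log t$ has slope $-\infty$ at zero, $P^*$ is positive wherever $P_{UX}$ is. By stationarity, the function
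\begin{equation}\label{eq:psi}
\psi\triangleq\log\frac{P^*_{UXY}}{Q_{UXY}}+\lambda\log\frac{P^*_{UY}}{P_UP_Y}
\end{equation}
has mean $\varphi+\lambda r$ under every PMF with marginals $P_{UX}$ and $P_Y$.

Take $k$, $T$, and $\gamma$ from Lemma~\ref{lem:T}, with $T$ generated from $U^k$ alone. Write $\bar U,\bar X,\bar Y$ for $U^k,X^k,Y^k$, and let $r'\triangleq kr+\gamma$. Since $r<I(U;Y)$, we may assume that
\begin{equation}
r'<kI(U;Y)-I(T;\bar Y)=I(\bar U;\bar Y|T).
\end{equation}

\paragraph{Scheme.} We use the scheme of \cite{KW} on $L$ blocks, conditionally on $T$. Fix $\delta\in(0,\gamma/4)$, and take the typicality parameters small compared with $\delta$. Draw $2^{L(I(T;\bar X)+\delta)}$ sequences $t^L$ IID $\sim P_T$. For each, draw $2^{L(I(\bar U;\bar X|T)+\delta)}$ sequences $\bar u^L$ from $P_{\bar U|T}$, and arrange them in bins of size $2^{Lr'}$.

The sender picks the first $t^L$ jointly typical with $\bar x^L$, and then the first $\bar u^L$ jointly typical with both. It sends the index of $t^L$ and the bin of $\bar u^L$; if it fails, $\mH_1$ is declared. The rate per source symbol is
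\begin{equation}
\frac1k\bigl(I(T,\bar U;\bar X)-r'+2\delta\bigr)<I(U;X)-r-\frac{\gamma}{2k}.
\end{equation}
The receiver declares $\mH_0$ if one codeword in the bin is jointly typical with $(t^L,\bar y^L)$ and all the others have empirical $I(\bar U;\bar Y|T)$ at most $r'+\delta$.

Condition on the source sequences and on the chosen indices and codewords. Any other codeword of the bin then has its original law, possibly conditioned on being atypical with $(t^L,\bar x^L)$. That event has probability at least $1/2$ for large $L$, because $I(\bar U;\bar X|T)>0$. So the usual union bounds over the bin hold up to a factor of $2$.

\paragraph{Error under $\mH_0$.} By the covering and conditional typicality lemmas \cite{EK}, with probability tending to one the sender succeeds and its codeword is jointly typical with $(t^L,\bar Y^L)$. Some other codeword exceeds the threshold $r'+\delta$ with probability at most $2^{-L\delta+o(L)}$.

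\paragraph{Error under $\mH_1$.} Given $(t^L,\bar u^L,\bar x^L)$, these sequences and $\bar Y^L$ have joint type $\tP$ with probability at most $2^{-LD(\tP_{\bar Y|T\bar U\bar X}\|V^{\times k}|\tP_{T\bar U\bar X})}$. There are polynomially many types. By compactness and continuity, as $\delta\downarrow0$ it suffices to consider $\tP$ with $\tP_{T\bar U\bar X}=P_{T\bar U\bar X}$ and with the exact constraints below. For such $\tP$, the exponent per block is $D(\tP\|Q')$, where $Q'\triangleq P_{T|\bar U}\,Q_{UXY}^{\times k}$.

\textbf{Case 1:} the typical codeword is the sender's. Then $\tP_{\bar U\bar Y}=P_{\bar U\bar Y}$, and
\begin{equation}
D(\tP\|Q')\ge\sum_{i=1}^kD(\tP_{U_iX_iY_i}\|Q_{UXY})\ge k\theta_1(U).
\end{equation}

\textbf{Case 2:} the typical codeword is another one. Then $\tP_{T\bar Y}=P_{T\bar Y}$ and $I_{\tP}(\bar U;\bar Y|T)\le r'$. Let $P'\triangleq P_{T|\bar U}\,(P^*)^{\times k}$. By \eqref{eq:psi}, data processing, and \eqref{eq:gamma},
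\begin{align}
D(\tP\|Q')+\lambda I_{\tP}(T,\bar U;\bar Y)
&=D(\tP\|P')+\lambda D(\tP_{T\bar U\bar Y}\|P'_{T\bar U\bar Y})+\sum_{i=1}^k\E_{\tP}[\psi(U_i,X_i,Y_i)]\nonumber\\
&\ge(1+\lambda)\bigl(\gamma+I(T;\bar Y)\bigr)+k(\varphi+\lambda r).
\end{align}
Since $I_{\tP}(T,\bar U;\bar Y)\le I(T;\bar Y)+kr+\gamma$, it follows that
\begin{equation}
D(\tP\|Q')\ge k\varphi+\gamma+I(T;\bar Y).
\end{equation}
The conditional probability that another codeword is typical contributes the further exponent
\begin{equation}
I(\bar U;\bar Y|T)-r'=k\bigl(I(U;Y)-r\bigr)-I(T;\bar Y)-\gamma.
\end{equation}
The sum of the two exponents is at least $k\theta_2(U,r)$.

By Markov's inequality, some codebook has both error probabilities at most three times their averages. This proves the theorem with $R=I(U;X)-r-\gamma/(2k)$.

\subsection{Proof of Theorem~\ref{thm:generic}}

Let $\Pi$ be the set of PMFs on $\set{X}\times\set{Y}$ with the marginals of $P$. Define
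\begin{equation}\label{eq:J}
\Delta(\tP)\triangleq\E_P[\log Q]-\E_{\tP}[\log Q],\qquad
J\triangleq\min_{\tP\in\Pi}\Bigl(I_{\tP}(X;Y)+\Delta(\tP)^+\Bigr).
\end{equation}
Then $0\le J\le I(X;Y)$. The quantity $J$ is the constant-composition random-coding rate of the likelihood decoder \cite{SMG}.

\begin{proposition}\label{prop:KW}
If $(P,Q)$ is nondegenerate, then $\RKW=H(X)-J$.
\end{proposition}

\begin{proof}
For every $\tP\in\Pi$,
\begin{equation}\label{eq:identity}
I(X;Y)+D(\tP\|Q)=\theta+I_{\tP}(X;Y)+\Delta(\tP).
\end{equation}
Take $U=X$, so that $\theta_1(U)=\theta$ and $\RKW\le H(X)$. If $0<r<J$, then $I_{\tP}(X;Y)\le r$ implies $I_{\tP}(X;Y)+\Delta(\tP)\ge J$. By \eqref{eq:identity}, $\theta_2(X,r)>\theta$. Hence $\RKW\le H(X)-J$.

Now let $r\triangleq H(X)-R>J$, and suppose that the exponents of some test channels $U_j$ at rate $R$ tend to $\theta$. Applying Lemma~\ref{lem:perturb} to each $P_{X|U=u}$ gives $\theta_1(U)\le\theta-c\,\E[\rho(P_{X|U})]$. All pairs of symbols are confusable, so $H(X|U_j)\to0$. Thus $r_j\triangleq I(U_j;X)-R\to r$, and for large $j$ binning must be used. Let $\tP$ attain $J$. Then $P_{U_j|X}\tP$ is feasible in \eqref{eq:phi} for large $j$, and \eqref{eq:identity} gives $\theta_2(U_j,r_j)\le\theta+J-r_j$. This stays bounded away from $\theta$, a contradiction.
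\end{proof}

\paragraph{A sufficient condition.} Let $(P,Q)$ be nondegenerate. If $J=0$, then $\RKW=H(X)\ge\Rcr$, and the assertion of the theorem holds. So let $J>0$; in particular $P\ne P_XP_Y$.

The function $I_{\tP}(X;Y)+s\Delta(\tP)$ has a saddle point $(P^*,s)$ on $\Pi\times[0,1]$, with value $J$. We have $s>0$ because $J>0$, and $\Delta(P^*)=0$ if $s<1$. Stationarity in $\tP$ gives
\begin{equation}\label{eq:tilt}
P^*(x,y)=a(x)b(y)Q(x,y)^s
\end{equation}
for some positive $a,b$. Since $P$ and $P^*$ have the same marginals, it follows that $J=\E_P[\log(P^*/(P_XP_Y))]$.

Suppose that $(P,P^*)$ is not reversible. Take $T$ from Lemma~\ref{lem:T} with $U=X$, and use the metric $q=(P^*/(P_XP_Y))^{1/s}$, which is equivalent to $Q$. By \eqref{eq:G} and \eqref{eq:gamma}, $G_s(T,X^k)=kJ+\gamma$. Proposition~\ref{prop:codes} gives $C(P_X,W,Q)>J$. Theorem~\ref{thm:main} and Proposition~\ref{prop:KW} then give $\Rcr<\RKW$.

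\paragraph{The exceptional set.} It remains to show that the degenerate $Q$, and the $Q$ with $J>0$ and $(P,P^*)$ reversible, form null sets. Let $\Pi^\circ$ be the set of positive elements of $\Pi$. It has dimension $\nu=(|\set{X}|-1)(|\set{Y}|-1)$. Fix $x_0,y_0$, and define $\omega\colon\Pi^\circ\to\mathbb{R}^\nu$ by
\begin{equation}
\omega(\tP)_{xy}\triangleq\log\frac{\tP(x,y)\tP(x_0,y_0)}{\tP(x,y_0)\tP(x_0,y)},\qquad x\ne x_0,\ y\ne y_0.
\end{equation}
In the coordinates $\tP(x,y)$, $x\ne x_0$, $y\ne y_0$, this is the gradient of $\sum\tP\log\tP$, whose Hessian is positive definite. So $\omega$ is a diffeomorphism onto its image, and it suffices to show that the exceptional values of $\omega(Q)$ form a null set. For degenerate $Q$, the vector $\omega(Q)-\omega(P)$ lies in a finite union of proper subspaces, which is null.

Write $A_{\tP}$ for the form \eqref{eq:A} of the pair $(P,\tP)$; it is linear in $\tP$. As $P\ne P_XP_Y$, some $f$ of mean zero has $\hat f(y)\triangleq\E[f(X)|Y=y]\not\equiv0$. As $|\set{X}|\ge3$, some $g\ne0$ of mean zero has $\E[f(X)g(X)]=0$. Let
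\begin{equation}
\set{H}\triangleq\{\tP\in\Pi^\circ\colon A_{\tP}(f,g)=A_{\tP}(g,f)\}.
\end{equation}
This set contains $P$, $P_XP_Y$, and every $\tP$ that forms a reversible pair with $P$. It does not contain $\tP=P_XP_Y(1+\epsilon g(x)\hat f(y))$ for small $\epsilon>0$, since then $A_{\tP}(g,f)=0$ and $A_{\tP}(f,g)=\epsilon\,\E[g^2]\,\E[\hat f^2]$. So $\set{H}$ is a convex, relatively open subset of a hyperplane.

Let $P^*\in\set{H}$. By \eqref{eq:tilt}, $\omega(Q)=\omega(P^*)/s$. If $s=1$, then $Q=P^*$ lies in the null set $\set{H}$. If $s<1$, then $\Delta(P^*)=0$, so $P^*$ is a zero of the real-analytic function
\begin{equation}
\Psi(\tP)\triangleq\sum_{x,y}\bigl(P(x,y)-\tP(x,y)\bigr)\log\frac{\tP(x,y)}{P_X(x)P_Y(y)},
\end{equation}
which does not depend on $Q$. At $(P+P_XP_Y)/2\in\set{H}$, all terms of this sum are nonnegative and some are positive. The zeros of $\Psi$ in $\set{H}$ therefore form a set $\set{Z}$ of $(\nu-1)$-dimensional measure zero. The smooth map $(s,\tP)\mapsto\omega(\tP)/s$, from the $\nu$-dimensional set $(0,1)\times\set{H}$ to $\mathbb{R}^\nu$, sends the null set $(0,1)\times\set{Z}$ to a null set. This completes the proof.

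\section{Final Remarks}\label{sec:final}

The rule \eqref{eq:rule} explains how mismatch enters. The test must accept the observations that are typical under $\mH_0$, and for each of them it pays the probability of the whole bin under $\mH_1$. Nothing is lost when the true sequence carries that probability, which is when the decoder with metric $Q$ succeeds. For random bins, this is the condition $\theta_2\ge\theta_1$ between the exponents of \cite{KW,Wang}.

Formula \eqref{eq:main} is not single-letter. By Corollaries~\ref{cor:reverse} and~\ref{cor:exact}(c), a general single-letter formula for $\Rcr$ would give one for the mismatch capacity under likelihood decoding, and it would determine the Shannon capacity of every odd cycle. We have not characterized $E(R)$ below the critical rate, where Theorem~\ref{thm:allrates} only gives a necessary condition for random binning to be optimal. For degenerate pairs we have only the upper bound on $\Rcr$. In both cases the receiver need not recover $X^n$, and we do not know whether a single-letter quantizer, followed by the best mismatched code for its output, is optimal.

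\end{document}
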